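\documentclass[11pt]{amsart}
\usepackage{amssymb,hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\IS}{\mathbb S}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Cut}{Cut}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Stochastic modified flows and the cut locus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\keywords{Riemannian stochastic gradient descent; diffusion approximation; Fr\'echet mean; strong solution; cut locus; symmetric space}
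\subjclass[2020]{Primary 60H10; Secondary 58J65, 62L20, 53C22, 53C35}

\begin{abstract}
The Riemannian stochastic modified flow (RSMF) of Gess, Kassing and Rana is an SDE whose noise represents the data stream of Riemannian stochastic gradient descent (RSGD). We ask whether this noise determines the trajectory, as the data do for the algorithm. For the computation of Fr\'echet means, the answer depends on the global geometry. On a compact symmetric space, the RSMF has a strong solution if and only if the space is a Riemannian product of a simply connected space and circles. For uniform data, this is also equivalent to the stability of RSGD under resampling a small fraction of the data. There is no strong solution for a generic metric on a closed manifold of dimension at least two, and none for any metric if the manifold is non-orientable, or has non-trivial fundamental group and non-zero Euler characteristic. On $\RP^d$, two runs of RSGD that use the same uniform data and start one learning rate $\eta$ apart separate with probability of order $\eta$, $\sqrt\eta$, $1/\log(1/\eta)$ and $1$ for $d=1$, $d=2$, $d=3$ and $d\ge4$.
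\end{abstract}

\maketitle

\section{Introduction}

Averaging directions, rotations or subspaces leads to the Fr\'echet mean problem
\begin{align}\label{eq:problem}
\text{minimize } f(x)=\int_M\tilde f(x,\xi)\,\vartheta(d\xi),\qquad \tilde f(x,\xi)=\tfrac12\dist(x,\xi)^2 .
\end{align}
Here, $M$ is a closed, connected, smooth Riemannian manifold of dimension $d\ge1$, and the data distribution $\vartheta$ has a smooth positive density. If $\xi$ is outside the cut locus $\Cut(x)$, which is a null set, then $\grad\tilde f(x,\xi)=-\log_x\xi$. Riemannian stochastic gradient descent (RSGD) \cite{Bon} with learning rate $\eta>0$ thus takes the form
\begin{align*}
Z^\eta_0(x)=x,\qquad Z^\eta_n(x)=\exp_{Z^\eta_{n-1}(x)}\bigl(\eta\log_{Z^\eta_{n-1}(x)}\xi_n\bigr),
\end{align*}
where $\xi_1,\xi_2,\dots$ are independent with law $\vartheta$.

Gess, Kassing and Rana \cite{GKR} approximate RSGD to weak order two by the \emph{Riemannian stochastic modified flow} (RSMF). Set $G(x,\xi)=\grad f(x)-\grad\tilde f(x,\xi)$ and $Gg=\langle G,\grad g\rangle$, and let $W$ be a cylindrical Wiener process on $L^2(\vartheta)$. A continuous adapted process $X$ solves the RSMF started at $x$ if, for all $g\in\mathcal C^\infty(M)$,
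\begin{align}\label{eq:RSMF}
g(X_t)=g(x)+\int_0^tLg(X_s)\,ds+\sqrt\eta\int_0^t\!\!\int Gg(X_s,\xi)\,W(d\xi,ds),
\end{align}
where
\[
Lg=Bg+\frac\eta2\int\Hess g(G,G)\,d\vartheta,\qquad B=-\grad f-\frac\eta2\nabla_{\grad f}\grad f .
\]
This is the It\^o form of the equation in \cite{GKR}, in which the derivatives of $G$ cancel. The function $f$ is always $\mathcal C^1$, and it is smooth on symmetric spaces. Our non-existence results hold for \emph{every} bounded measurable drift $B$, so they do not depend on how the second term of $B$ is interpreted in general.

The Wiener process in \eqref{eq:RSMF} is indexed by the data, and the iterates of RSGD are functions of the data. This suggests the following question: \emph{is the RSMF a function of its noise?} That is, does \eqref{eq:RSMF} have a \emph{strong solution}, a solution on $[0,\infty)$ adapted to the completed filtration of $W$? For the smooth losses treated in \cite{GKR} it does, on every compact manifold. The loss \eqref{eq:problem}, however, is singular at the cut locus. The law of a single trajectory gives no warning of this. Weak solutions exist and are unique in law, and on symmetric spaces they still approximate RSGD to order two, see Remarks~\ref{rem:weak} and~\ref{rem:order}.

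The first main result answers the question for all compact symmetric spaces and interprets the answer for the algorithm. Let $Z^{\eta,\eps}$ be the run of RSGD in which each $\xi_n$ is, independently and with probability $\eps$, replaced by a fresh sample, and set
\[
\mathcal D(\eta,\eps)=\E\max_{n\le\eta^{-2}}\dist\bigl(Z_n^\eta(x),Z_n^{\eta,\eps}(x)\bigr).
\]

\begin{theorem}\label{thm:sym}
Let $M$ be a compact symmetric space, $x\in M$ and $\eta>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] The RSMF started at $x$ has a strong solution.
\item[(ii)] Pathwise uniqueness holds for the RSMF started at $x$.
\item[(iii)] $M$ is the Riemannian product of a simply connected space (possibly a point) and finitely many circles (possibly none).
\end{enumerate}
Moreover, let $\vartheta$ be the uniform distribution. If \textup{(iii)} holds, then
\[
\lim_{\eps\to0}\limsup_{\eta\to0}\mathcal D(\eta,\eps)=0,\quad\text{and otherwise}\quad \inf_{0<\eps\le1/2}\liminf_{\eta\to0}\mathcal D(\eta,\eps)>0 .
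\]
\end{theorem}

Thus, there is a strong solution on $\IS^3$ but not on $\mathrm{SO}(3)$, and on the square torus but not on the hexagonal one. In particular, no condition on the curvature can decide the question. The second main result concerns arbitrary metrics.

\begin{theorem}\label{thm:top}
In each of the following cases, the RSMF has no strong solution, whatever the choice of $x$, $\eta$ and $\vartheta$.
\begin{enumerate}
\item[(i)] $M$ is not orientable.
\item[(ii)] $M$ is not simply connected and has non-zero Euler characteristic.
\item[(iii)] $d\ge2$ and the metric belongs to a certain open and dense set of metrics on $M$, in the $\mathcal C^\infty$-topology.
\end{enumerate}
\end{theorem}

Finally, on real projective space we determine the exact order of the sensitivity of RSGD to its initial condition.

\begin{theorem}\label{thm:RP}
Let $M=\RP^d=\IS^d/\{\pm1\}$ and let $\vartheta$ be uniform. There are $R,\eta_0>0$ such that, for $\eta\le\eta_0$ and $\delta=\dist(x,y)\in[\eta,R]$,
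\[
\P\Bigl(\exists n:\ \dist\bigl(Z_n^\eta(x),Z_n^\eta(y)\bigr)\ge R\Bigr)\asymp p_d(\delta):=
\begin{cases}
\delta,&d=1,\\
\sqrt\delta,&d=2,\\
\log(2\delta/\eta)/\log(1/\eta),&d=3,\\
1,&d\ge4.
\end{cases}
\]
The implied constants, $R$ and $\eta_0$ only depend on $d$.
\end{theorem}

The negative statements in Theorems~\ref{thm:sym} and~\ref{thm:top} rest on a local criterion for general losses, Theorem~\ref{thm:crit}: a strong solution cannot visit a point at which two kinks of the sample losses cross at an angle other than a right angle. For the loss \eqref{eq:problem}, the normals of the kinks are differences of initial velocities of minimizing geodesics. The corresponding geodesic loops generate the fundamental group, and this links the criterion to the topology of $M$. We do not prove a converse of the criterion outside the class of symmetric spaces.

Section~\ref{sec:kinks} introduces kinks, and Section~\ref{sec:crit} contains the criterion. Theorems~\ref{thm:top}, \ref{thm:sym} and~\ref{thm:RP} are proved in Sections~\ref{sec:cut}, \ref{sec:sym} and~\ref{sec:RP}, respectively. Section~\ref{sec:exa} collects examples. Throughout, $\|\cdot\|_\vartheta$ is the $L^2(\vartheta)$-norm, and $c,C$ are positive constants that may change from line to line.

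\subsection{Overview of the literature}
Stochastic modified equations for SGD go back to Li, Tai and E \cite{LTE}. Noise indexed by the data was used in \cite{GKK} to describe several runs at once, and the Riemannian theory is due to \cite{GKR}. These works assume smooth sample losses. Stochastic gradient algorithms for Fr\'echet means are analyzed in \cite{ADPY} for data in a convex ball, where the cut locus plays no role.

The closest earlier work concerns the Kraichnan model of turbulent transport. Gaw\k{e}dzki and Vergassola \cite{GV} found its phase diagram. Le Jan and Raimond \cite{LJR} showed that rough Brownian vector fields generate flows of kernels, and determined when these are flows of maps for isotropic Sobolev fields on $\R^d$ and $\IS^d$. See \cite{DGP} for sharp recent results in the homogeneous isotropic case. Kinks produce a gradient noise of H\"older exponent $1/2$, and the exponents in Theorem~\ref{thm:RP} are those suggested by the corresponding isotropic model. In general, our noise is neither isotropic nor homogeneous, its covariance is not explicit, and the distance between two trajectories is not a Markov process. Theorem~\ref{thm:crit} needs none of these properties, and no modulus of continuity for $G$. For recent constructions of equations with singular drift for which strong well-posedness fails, see \cite{HR,LZ}. We are not aware of earlier results relating strong solvability to the cut locus or the fundamental group.

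Several of our tools are classical. Disproving adaptedness by comparing solutions driven by highly correlated noises is an idea of Tsirelson \cite{Tsi}. Applying It\^o's formula to the separation of two particles is the usual route to Richardson's law, cf.~\cite{DGP}. The uniqueness arguments in Proposition~\ref{prop:unique} are those of Yamada and Watanabe \cite{YW}. Resampling as a measure of sensitivity comes from \cite{BKS}, and Section~\ref{sec:RP} uses Lamperti's method of Lyapunov functions \cite{Lam}.

\section{Oblique Kinks}\label{sec:kinks}

This section and the next apply to general losses. Let $\Xi$ be a manifold, let $\vartheta$ be a probability measure on $\Xi$ with a continuous positive density, and let $\tilde f:M\times\Xi\to\R$ have mean $f\in\mathcal C^1(M)$. We assume that $\grad\tilde f$ is bounded and measurable, and that it equals the gradient in $x$ wherever the latter exists. The field $G$ and the operator $L$ are defined as above, with an arbitrary bounded measurable vector field $B$.

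\begin{definition}
A pair $(x,\xi)$ is a \emph{kink} if, in a neighborhood of it, $\tilde f$ is the minimum or the maximum of two smooth functions $f^+$ and $f^-$, and if $\varphi=f^+-f^-$ satisfies
\[
\varphi(x,\xi)=0,\qquad D_\xi\varphi(x,\xi)\ne0,\qquad n:=\grad_x\varphi(x,\xi)\neq0 .
\]
We call $n$ a \emph{kink normal} at $x$. The point $x$ is \emph{oblique} if it has two kink normals that are neither parallel nor orthogonal.
\end{definition}

Near an oblique point, the relative noise of two particles always has a component transversal to their separation. For $h,k\in\R^2$, write $h\wedge k=h_1k_2-h_2k_1$.

\begin{lemma}\label{lem:kink}
Let $x_0$ be oblique. There are an open neighborhood $U$ of $x_0$, a smooth map $\Psi:M\to\R^2$ and $c>0$ such that, with $\sigma_y=G\Psi(y,\cdot)$ and $h=\Psi(y)-\Psi(z)$,
\[
\|\sigma_y\|_\vartheta>0\quad\text{and}\quad\|h\wedge(\sigma_y-\sigma_z)\|_\vartheta^2\ge c|h|^3\qquad\text{for all }y,z\in U .
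\]
\end{lemma}

\begin{proof}
Let $(x_0,\xi_i)$, $i=1,2$, be kinks whose normals $n_i$ are neither parallel nor orthogonal, with associated functions $f_i^\pm$ and $\varphi_i$. Put $w_i=(\langle n_i,n_1\rangle,\langle n_i,n_2\rangle)\in\R^2$. For each unit vector $e\in\R^2$, one of the two numbers $|e_i|\,|e\wedge w_i|$ is positive. If $e_1e_2\ne0$, this holds because $w_1,w_2$ are linearly independent. If $|e_i|=1$, it holds because $|e\wedge w_i|=|\langle n_1,n_2\rangle|$. By compactness, there is $\kappa>0$ such that every unit vector $e$ has an index $i$ with
\begin{align}\label{eq:kappa}
|e_i|\ge\kappa\quad\text{and}\quad|e\wedge w_i|\ge2\kappa .
\end{align}
Taking $e=(1,0)$ shows that $|w_1|\ge2\kappa$.

Near $\xi_i$, choose coordinates $\xi=(\zeta,s)$, with $s\in\R$, in which $\xi_i=0$ and $\partial_s\varphi_i(x_0,\xi_i)=-1$. By the implicit function theorem, $\varphi_i$ changes sign exactly on a smooth graph $s=\lambda_i(x,\zeta)$, and $\grad_x\lambda_i(x_0,0)=n_i$. Choose a small open interval $I_i\ni0$, and then a small box $Q_i\ni0$ and a small neighborhood $U$ of $x_0$, with $\lambda_i(U\times Q_i)\subset I_i$. Define
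\[
\Psi_i(x)=\frac1{|Q_i|}\int_{Q_i}\lambda_i(x,\zeta)\,d\zeta,\qquad x\in U,
\]
and extend $\Psi$ smoothly to $M$, after shrinking $U$. If these sets are small, then $\grad\Psi_j$ is as close to $n_j$ on $U$ as we wish. The fields $\grad f$ and $\grad_xf_i^\pm$ are continuous. Hence, we can arrange that
\begin{align}\label{eq:jump}
\min_\pm|\sigma_y(\xi)-\sigma_z(\xi')\pm w_i|\le\kappa
\end{align}
whenever $y,z\in U$, $\xi,\xi'\in Q_i\times I_i$ and $\varphi_i(y,\xi)\varphi_i(z,\xi')<0$. With $y=z$ and $i=1$, this shows that $\sigma_y$ is not almost surely constant, so $\|\sigma_y\|_\vartheta>0$.

Now let $h\ne0$, and take the index $i$ from \eqref{eq:kappa} for $e=h/|h|$. Let $A$ be the set of $(\zeta,s)\in Q_i\times I_i$ with $s$ strictly between $\lambda_i(y,\zeta)$ and $\lambda_i(z,\zeta)$. Then
\[
\vartheta(A)\ge c\int_{Q_i}|\lambda_i(y,\zeta)-\lambda_i(z,\zeta)|\,d\zeta\ge c\,|Q_i|\,|h_i|\ge c\,|Q_i|\,\kappa|h| .
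\]
On $A$, the bounds \eqref{eq:kappa} and \eqref{eq:jump} give $|h\wedge(\sigma_y-\sigma_z)|\ge\kappa|h|$. The claim follows.
\end{proof}

\section{Non-Existence of Strong Solutions}\label{sec:crit}

In this section, we establish the following criterion.

\begin{theorem}\label{thm:crit}
Every oblique point has a neighborhood that is almost surely never visited by a strong solution of \eqref{eq:RSMF}. In particular, no strong solution starts at an oblique point.
\end{theorem}

For $\rho\in[0,1]$ and $\Phi\in\mathcal C^\infty(M\times M)$, set
\[
L^\rho\Phi(y,z)=L_y\Phi+L_z\Phi+\rho\eta\int D_yD_z\Phi\bigl(G(y,\xi),G(z,\xi)\bigr)\,\vartheta(d\xi).
\]
A \emph{$\rho$-pair} is a continuous process $(X,X')$ that solves the martingale problem for $L^\rho$. By It\^o's formula, two solutions of \eqref{eq:RSMF} driven by Wiener processes with correlation $\rho$ form a $\rho$-pair. The next estimate does not degenerate as $\rho\uparrow1$.

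\begin{lemma}\label{lem:pair}
Let $U$, $\Psi$ and $c$ be as in Lemma~\ref{lem:kink}. For every $\rho<1$, every $\rho$-pair and every $T>0$,
\[
\frac{c\rho\eta}2\,\E\!\int_0^T\!\1_U(X_t)\1_U(X_t')\,dt\le\E|\Psi(X_T)-\Psi(X'_T)|+\E\!\int_0^T\!|L\Psi(X_t)-L\Psi(X_t')|\,dt .
\]
\end{lemma}

\begin{proof}
For $a>0$, the function $|h|_a=\sqrt{a^2+|h|^2}$ on $\R^2$ has Hessian form
\[
H_a(k)=|h|_a^{-3}\bigl(a^2|k|^2+|h\wedge k|^2\bigr)\ge0 .
\]
For $\Phi_a(y,z)=|h|_a$ with $h=\Psi(y)-\Psi(z)$, the chain rule gives $L^\rho\Phi_a\ge\Gamma_a-|L\Psi(y)-L\Psi(z)|$, where
\[
\Gamma_a=\frac\eta2\int\Bigl(\rho H_a(\sigma_y-\sigma_z)+(1-\rho)\bigl(H_a(\sigma_y)+H_a(\sigma_z)\bigr)\Bigr)d\vartheta\ge0 .
\]
Let $y,z\in U$. If $h\ne0$, then $\liminf_{a\to0}\Gamma_a\ge c\rho\eta/2$ by Lemma~\ref{lem:kink}. If $h=0$, then $\Gamma_a\ge\eta(1-\rho)\|\sigma_y\|_\vartheta^2/(2a)\to\infty$. Since $\E\int_0^TL^\rho\Phi_a(X_t,X_t')\,dt\le\E\Phi_a(X_T,X_T')$, the statement follows from Fatou's lemma as $a\to0$.
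\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
We identify $W$ with a sequence of independent Brownian motions. A strong solution has the form $X=F(W)$ for a measurable map $F$. Let $W'$ be an independent copy of $W$, and put $W^\rho=\rho W+\sqrt{1-\rho^2}\,W'$ and $X^\rho=F(W^\rho)$. The pair $(X^\rho,W^\rho)$ has the law of $(X,W)$. Hence, $X^\rho$ is a strong solution driven by $W^\rho$, and $(X,X^\rho)$ is a $\rho$-pair in the filtration of $(W,W')$.

For every bounded measurable functional $H$, we have $\E|H(W^\rho)-H(W)|\to0$ as $\rho\uparrow1$. This is clear for continuous $H$. It extends to all $H$ by approximation in $L^1$, because $W^\rho$ and $W$ have the same law. We apply this, for each $t$, to $\Psi(X_t)$, $L\Psi(X_t)$ and $\1_U(X_t)$. Letting $\rho\uparrow1$ in Lemma~\ref{lem:pair} then gives $\E\int_0^T\1_U(X_t)\,dt=0$ for all $T$. As $U$ is open and $X$ is continuous, $X$ never visits $U$.
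\end{proof}

\section{Obstructions from the Cut Locus}\label{sec:cut}

From now on, $\tilde f$ is the loss \eqref{eq:problem}. By dominated convergence, $f\in\mathcal C^1(M)$ and $x\mapsto G(x,\cdot)$ is continuous in $L^2(\vartheta)$. The covariance $\Sigma=\int G\otimes G\,d\vartheta$ is therefore continuous. It is positive definite, since the law of $\log_x\xi$ has a density.

\begin{remark}\label{rem:weak}
It follows that the martingale problem for $L$ is well posed, see \cite[Theorem~7.2.1]{SV}. By martingale representation \cite[Theorem~8.2]{DZ}, equation \eqref{eq:RSMF} has a weak solution, and the law of $X$ is unique.
\end{remark}

\begin{proposition}\label{prop:global}
If $M$ contains an oblique point, then the RSMF has no strong solution from any starting point.
\end{proposition}

\begin{proof}
A strong solution $X$ would avoid a non-empty open set $U$. Take a Morse function on $M$ and move its finitely many critical points into $U$ by a diffeomorphism. Call the result $g$. For large $\lambda$,
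\[
Le^{\lambda g}=e^{\lambda g}\bigl(\lambda Lg+\tfrac\eta2\lambda^2\|Gg\|_\vartheta^2\bigr)\ge c>0\quad\text{on }M\setminus U .
\]
Thus, $\E e^{\lambda g(X_t)}\ge ct$ for all $t$, although $g$ is bounded.
\end{proof}

\subsection{Cleave points}
A point $\xi\in\Cut(x)$ is a \emph{cleave point} of $x$ if exactly two minimizing geodesics $[0,1]\to M$ join $x$ to $\xi$, and $\xi$ is conjugate to $x$ along neither of them. We denote their initial velocities by $u,v$ and their final velocities by $\bar u,\bar v$. Going out along one and back along the other gives a \emph{cleave loop} at $x$.

By the inverse function theorem, $u$ and $v$ extend to smooth solutions of $\exp_{x'}(\cdot)=\xi'$ for $(x',\xi')$ near $(x,\xi)$. By compactness, every minimizing geodesic from $x'$ to $\xi'$ is given by one of these two branches. Thus, $\tilde f=\frac12\min(|u|^2,|v|^2)$ near $(x,\xi)$. For $\varphi=\frac12(|v|^2-|u|^2)$, the first variation formula gives
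\[
\grad_x\varphi=u-v\ne0,\qquad\grad_\xi\varphi=\bar v-\bar u\ne0 .
\]
So \emph{$(x,\xi)$ is a kink with normal $u-v$}. Near $\xi$, the cleave points of $x$ form the hypersurface $\mathcal H=\{\varphi(x,\cdot)=0\}$. Since $|\bar u|=|\bar v|$, the vectors $\bar u$ and $\bar v$ lie strictly on opposite sides of $T_\xi\mathcal H=(\bar v-\bar u)^\perp$. Moreover, solving $\varphi(x',\xi')=0$ for $\xi'$ extends $u-v$ to a smooth field of kink normals near $x$.

We use the following structure theorem, see \cite{Heb} and \cite[Theorem~2.2]{AG}: \emph{the closed set $S_x$ of cut points of $x$ that are not cleave points has Hausdorff dimension at most $d-2$.} It is empty for $d=1$.

\begin{lemma}\label{lem:loops}
For every $x\in M$, the cleave loops at $x$ generate $\pi_1(M,x)$.
\end{lemma}

\begin{proof}
Let $(\hat M,\hat x)\to(M,x)$ be the connected covering associated with the subgroup they generate. For $\xi\notin S_x$, lift a minimizing geodesic from $x$ to $\xi$, starting at $\hat x$, and let $s(\xi)$ be its endpoint. At a cleave point, both choices give the same endpoint. Hence, $s$ is a continuous section over $M\setminus S_x$, and its image is open and closed in the preimage of $M\setminus S_x$. This preimage is connected, being the complement in $\hat M$ of a closed set of dimension at most $d-2$. So the covering has a single sheet.
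\end{proof}

\subsection{Proof of Theorem~\ref{thm:top}}
By Proposition~\ref{prop:global}, it suffices to find an oblique point. For (i) and (ii), we assume that there is none.

(i): Let $\xi$ be a cleave point of $x$. The normals $u-v$ of nearby points of $\mathcal H$ are close to each other, and hence parallel. Let $\tau$ be the reflection of $T_xM$ in their orthogonal complement. Since $|u|=|v|$ on $\mathcal H$, we have $v=\tau u$ there. So $\tau D_\xi u$ and $D_\xi v$ agree on $T_\xi\mathcal H$. Furthermore, $\tau D_\xi u(\bar u)=\tau u=v=D_\xi v(\bar v)$. The map $(D_\xi v)^{-1}\tau D_\xi u$ therefore fixes $T_\xi\mathcal H$ and sends $\bar u$ to $\bar v$, so it reverses orientation. Consequently, $(D_\xi v)^{-1}D_\xi u$ preserves orientation.

The differential of $\exp_x$ is invertible along both geodesics, so it transports the orientation of $T_xM$ along them. We have thus shown that every cleave loop preserves orientation. By Lemma~\ref{lem:loops}, $M$ is orientable.

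(ii): Suppose that $\pi_1(M)\ne0$. We show that the Euler characteristic vanishes. We may assume that $d$ is even and, by (i), that $M$ is oriented. By Lemma~\ref{lem:loops}, every point has a cleave point. We can therefore cover $M$ by finitely many open sets $U_j$, each carrying a smooth unit vector field $n_j$ that is everywhere parallel to a kink normal. On $U_i\cap U_j$, the function $\langle n_i,n_j\rangle$ takes values in $\{0,\pm1\}$, and so it is locally constant.

Let $(\chi_j)$ be a subordinate partition of unity. Each point has a neighborhood with orthonormal fields $e_1,\dots,e_k$ such that every $n_j$ with $\chi_j\not\equiv0$ there equals one of the fields $\pm e_l$. The functions $a_l=\sum_j\chi_j\langle n_j,e_l\rangle^2$ sum to one, and we obtain $2^k$ unit vector fields
\[
s_\epsilon=\Bigl(\sum_la_l^2\Bigr)^{-1/2}\sum_l\epsilon_la_le_l,\qquad\epsilon\in\{\pm1\}^k .
\]
By Chern's theorem \cite{Che}, the Euler form $\Omega$ integrates to the Euler characteristic, and its pull-back to the unit sphere bundle equals $d\Pi$ for a globally defined form $\Pi$. Hence, $\alpha=2^{-k}\sum_\epsilon s_\epsilon^*\Pi$ satisfies $d\alpha=\Omega$. The form $\alpha$ does not change if we permute the $e_l$, change their signs, or discard those with $a_l\equiv0$. The local definitions of $\alpha$ thus agree on overlaps, and $\int_M\Omega=0$ by Stokes' theorem.

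(iii): Fix $x$, and consider the metrics for which $x$ has two cleave points whose normals are neither parallel nor orthogonal. This set is open. Indeed, the branches $u,v$ and the transversal zero of $\varphi(x,\cdot)$ persist under small perturbations. No other minimizers appear, since limits of minimizing geodesics are minimizing. We prove density in two steps.

\emph{Step 1: creating a cleave point.} Given a metric, let $\xi$ be a farthest point from $x$. By the first variation formula, there are two distinct minimizing geodesics $\gamma_1,\gamma_2$ from $x$ to $\xi$. They meet only at their endpoints. Choose a smooth $\psi\ge0$ whose zero set is their union and whose Hessian is positive definite on $\dot\gamma_i(1/2)^\perp$ for $i=1,2$. Multiply the metric by $1+t\psi$ with small $t>0$. Then $\gamma_1,\gamma_2$ become the only minimizers. Their index forms were non-negative, and they increase by a positive multiple of $\int\Hess\psi(J,J)$. A normal field in the kernel of a new index form is thus a Jacobi field of the old metric vanishing at $0$ and $1/2$. It is zero because $\gamma_i$ minimizes beyond $1/2$. So $\xi$ is now a cleave point, with $u=\dot\gamma_1(0)$.

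\emph{Step 2: turning the normal.} Since $d\ge2$, we can fix $0\ne e\in T_\xi\mathcal H$. It suffices to achieve
\begin{align}\label{eq:turn}
D_\xi(u-v)e\notin\R(u-v),
\end{align}
for then the direction of the normal is not locally constant on $\mathcal H$. Suppose that \eqref{eq:turn} fails. Multiply the metric by $1+t\psi$, where now $\psi\ge0$ is supported near $\gamma_1(1/2)$ and equals $\chi(s)|z|^2/|u|^2$ for small $z$ in Fermi coordinates $(s,z)$ along $\gamma_1$. Here, $\chi\ge0$ is a bump function concentrated near $1/2$. Then $\xi$ remains a cleave point, and $u$, $v$, $D_\xi v$ and $T_\xi\mathcal H$ are unchanged at $\xi$. If $\mathcal R$ is the unperturbed Jacobi operator along $\gamma_1$, then $D_\xi u(e)=J_t'(0)$, where
\[
J_t''+\mathcal RJ_t=t\chi J_t^\perp,\qquad J_t(0)=0,\quad J_t(1)=e .
\]
The field $K=\partial_tJ_t|_{t=0}$ is normal, vanishes at both ends and solves $K''+\mathcal RK=\chi J_0^\perp$. As $e$ is not parallel to $\bar u$, we have $J_0^\perp(1/2)\ne0$. Let $Y$ be the Jacobi field with $Y(1/2)=J_0^\perp(1/2)$ and $Y(1)=0$. Integrating by parts,
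\[
\langle K'(0),Y(0)\rangle=-\int_0^1\chi\langle J_0^\perp,Y\rangle\,ds\ne0,
\]
provided that the support of $\chi$ is small. Thus, $K'(0)$ is non-zero and orthogonal to $u$. It is not parallel to $u-v$, because $\langle u-v,u\rangle>0$. Hence, \eqref{eq:turn} holds for all small $t>0$. \qed

\section{Symmetric Spaces}\label{sec:sym}

In this section, $M$ is a compact symmetric space. We refer to \cite{Hel} for the standard structure theory. Locally, we can choose isometries $\iota_x$ that depend smoothly on $x$ and map a fixed base point to $x$. After the substitution $\xi=\iota_x\zeta$, the integrands defining $f(x)$ and $\Sigma(x)$ depend on $x$ only through $D\iota_x$ and the density of $\vartheta$. So $f$, $\Sigma$ and the coefficients of $L$ are smooth.

\begin{remark}\label{rem:order}
The weak error bound $O(\eta^2)$ of \cite[Theorem~1.2]{GKR} remains valid here. Embed $M$ isometrically in $\R^m$, let $P_x$ be the tangent projection, and let $\zeta$ be uniform on the sphere of radius $\sqrt m$. The estimator $\grad f(x)+\Sigma(x)^{1/2}P_x\zeta$ is smooth, and its RSMF has generator $L$. In the proof of that theorem, the iteration enters only through the first two moments of a step and a bound on the third. The first two moments are the same for both estimators.
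\end{remark}

\subsection{Spaces without oblique points}

\begin{proposition}\label{prop:split}
If $M$ has no oblique point, then it satisfies condition \textup{(iii)} of Theorem~\ref{thm:sym}.
\end{proposition}

\begin{proof}
Write the universal cover as $\tilde M=M_0\times\R^k$, with $M_0$ of compact type, and let $\Gamma$ be the deck group. Fix $x\in M$ and a lift $\tilde x$. The restricted holonomy group at $x$ is connected and consists of differentials of isometries of $M$ fixing $x$. Its fixed vectors are exactly those tangent to $\R^k$. It permutes the lines spanned by the normals $u-v$ of cleave points. These lines are pairwise orthogonal, so there are finitely many of them. By connectedness, every such normal is fixed, and hence $u-v\in\R^k$.

The deck transformation $\gamma$ associated with a cleave loop maps $\exp_{\tilde x}v$ to $\exp_{\tilde x}u$. So does the translation by $u-v$. Both maps commute with the transvections of $\tilde M$. For $\gamma$, this holds because the one-parameter groups of transvections descend to $M$, so they normalize the discrete group $\Gamma$ and therefore centralize it. The transvections act transitively, so $\gamma$ is the translation by $u-v$.

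By Lemma~\ref{lem:loops}, $\Gamma$ is generated by translations along pairwise orthogonal lines in $\R^k$. It is thus the direct sum of its intersections with these lines. As $\Gamma$ is discrete and cocompact, it is a lattice with an orthogonal basis. Hence, $M=M_0\times\R^k/\Gamma$ has the required form.
\end{proof}

\subsection{Pathwise uniqueness}
On a simply connected space, the noise is Lipschitz continuous in mean square up to a logarithm.

\begin{lemma}\label{lem:log}
Let $M$ be simply connected and let $j:M\to\R^m$ be a smooth embedding. If $0<r=\dist(y,z)\le1/e$, then
\[
\|Gj(y,\cdot)-Gj(z,\cdot)\|_\vartheta^2\le Cr^2\log(1/r).
\]
\end{lemma}

\begin{proof}
For $\xi\notin\Cut(x)$, let $s(x,\xi)$ be the smallest singular value of $D\exp_x$ at $w=\log_x\xi$. The geodesic symmetry at the midpoint shows that $s(x,\xi)=s(\xi,x)$. The singular values are $(\sin a_i)/a_i$, where the $a_i^2$ are the eigenvalues of the Jacobi operator of $w$. Let $t_w$ be the distance to the cut locus in the direction of $w$. No conjugate point precedes the cut point, so $0\le a_i\le\pi|w|/t_w$. Hence, $s\ge c(1-|w|/t_w)$, and the Jacobian of $\exp_x$ is at most $s$. For $1\le p<2$, this gives
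\begin{align}\label{eq:Lp}
\int s(x,\xi)^{-p}\,\vartheta(d\xi)\le C\int_{\{|w|<t_w\}}(1-|w|/t_w)^{1-p}\,dw\le\frac C{2-p}.
\end{align}

By Crittenden's theorem \cite{Cri}, the cut point along any geodesic of $M$ is its first conjugate point. So there are no cleave points, and $\Cut(y)$ has dimension at most $d-2$. Let $(x_t)_{t\in[0,1]}$ be a minimizing geodesic from $y$ to $z$. Using the transvections along it, we see that $\bigcup_t\Cut(x_t)$ is a smooth image of $[0,1]\times\Cut(y)$, and hence a null set. For $\xi$ outside this set,
\[
|\log_\xi y-\log_\xi z|^p\le r^p\int_0^1s(x_t,\xi)^{-p}\,dt .
\]
The time-one map of the geodesic flow is smooth and sends $\log_\xi y$ to $-\log_y\xi$. Therefore, $|Gj(y,\xi)-Gj(z,\xi)|\le Cr+C|\log_\xi y-\log_\xi z|$. The right-hand side is bounded, so \eqref{eq:Lp} yields $\|Gj(y,\cdot)-Gj(z,\cdot)\|^2_\vartheta\le Cr^p/(2-p)$. Now choose $p=2-1/\log(1/r)$.
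\end{proof}

\begin{proposition}\label{prop:unique}
If $M$ satisfies condition \textup{(iii)} of Theorem~\ref{thm:sym}, then every $1$-pair started on the diagonal stays on the diagonal.
\end{proposition}

\begin{proof}
On a Riemannian product, $\tilde f$ is the sum of the losses of the factors. The components of $G$ and $B$ in a factor thus depend only on the components of $x$ and $\xi$ in that factor. So a $1$-pair projects to a $1$-pair on each factor, for the corresponding marginal of $\vartheta$, and it suffices to treat the two kinds of factors.

Let $M$ be simply connected, and put $y(t)=\E|j(X_t)-j(X'_t)|^2$. For large $A$, the function $\omega(s)=s\log(A/s)$ is concave and increasing on the relevant range. Since $Lj$ is Lipschitz, Lemma~\ref{lem:log} and Jensen's inequality give $y(t)\le C\int_0^t\omega(y(s))\,ds$. As $\int_{0+}ds/\omega(s)=\infty$, Osgood's lemma shows that $y=0$.

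Let $M$ be a circle and $r=\dist(y,z)$. Then $|G(y,\xi)-G(z,\xi)|\le Cr$, except for $\xi$ in an arc of length $r$. So $\|G(y,\cdot)-G(z,\cdot)\|^2_\vartheta\le Cr$. Lift $X-X'$ to a real semimartingale $Y$ with $Y_0=0$. Its drift and the density of its quadratic variation are both bounded by $C|Y|$. In It\^o's formula for $|Y|_a$, the second order integrand is at most $Ca^2|Y|/|Y|_a^3$. This is bounded uniformly in $a$ and tends to zero pointwise as $a\to0$. Hence, $\E|Y_t|\le C\int_0^t\E|Y_s|\,ds$, and $Y=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sym}}
Proposition~\ref{prop:unique} shows that (iii) implies (ii). Weak existence and pathwise uniqueness imply strong existence \cite{YW,Kur}, so (ii) implies (i) by Remark~\ref{rem:weak}. Propositions~\ref{prop:global} and~\ref{prop:split} show that (i) implies (iii).

Now let $\vartheta$ be uniform. Then $f$ is constant, $B=0$ and $G(x,\xi)=\log_x\xi$. For the rest of the proof, $L$ and $L^\rho$ denote the operators with $\eta=1$. They have continuous coefficients. Let $P^{\eta,\eps}$ be the transition operator of the Markov chain $(Z^\eta_n,Z^{\eta,\eps}_n)$. By Taylor's formula,
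\[
P^{\eta,\eps}\Phi-\Phi=\eta^2L^{1-\eps}\Phi+O(\eta^3)\qquad\text{for }\Phi\in\mathcal C^\infty(M\times M),
\]
uniformly in $\eps$ and the position. The steps have size $O(\eta)$. By the standard diffusion approximation \cite[Section~11.2]{SV}, the chains interpolated on the time scale $t=n\eta^2$ are tight as $\eta\to0$. Every limit along a sequence with $\eta\to0$ and $\eps\to\eps_0$ is a $(1-\eps_0)$-pair started at $(x,x)$. Along such a sequence, $\mathcal D(\eta,\eps)$ converges to $\E\max_{t\le1}\dist(X_t,X_t')$.

If (iii) holds, then Proposition~\ref{prop:unique} gives $\mathcal D(\eta,\eps)\to0$ as $(\eta,\eps)\to0$. If (iii) fails, then $x$ is oblique, by Proposition~\ref{prop:split} and homogeneity. Suppose that the infimum in the theorem is zero. Then there is a sequence of $\rho$-pairs started at $(x,x)$, with varying $\rho\in[1/2,1)$, along which $\E\max_{t\le1}\dist(X_t,X_t')\to0$. Since $\Psi$ and $L\Psi$ are continuous, the right-hand side in Lemma~\ref{lem:pair} with $T=1$ tends to zero. However, both components are $L$-diffusions started at $x$. Each of them stays in $U$ up to a fixed time $t_0\in(0,1]$ with probability at least $3/4$. The left-hand side is therefore at least $ct_0/8$, which is a contradiction. \qed

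\section{Separation on Projective Space}\label{sec:RP}

In this section, $M=\RP^d$ and $\vartheta$ is uniform. Since $M$ is two-point homogeneous, $r_n=\dist(Z_n^\eta(x),Z_n^\eta(y))$ is a Markov chain. We first analyze a single step and then estimate the exit probabilities. All constants only depend on $d$.

\subsection{A single step}
Lift the current positions to $x,y\in\IS^d$ at distance $r$. Lift the sample to $\xi\in\IS^d$ with $\langle x,\xi\rangle>0$. The \emph{crossing event} $K=\{\langle y,\xi\rangle<0\}$ has probability $r/\pi$. On $K$, the point $y$ moves towards $-\xi$, and otherwise it moves towards $\xi$. Let $r'$ be the new distance and $\Delta=r'-r$. Note that $|\Delta|\le\pi\eta$.

\begin{lemma}\label{lem:step}
There is $r_*>0$ such that the following holds for $0<r,\eta\le r_*$.
\begin{enumerate}
\item[(i)] On $K^c$ we have $(1-\eta)r\le r'\le r$, and $\E[r'\mid K^c]\le(1-c\eta)r$.
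\item[(ii)] On $K$ we have $r'^2\ge r^2+\eta^2$.
\item[(iii)] If $r\ge2\pi\eta$, then, with $\beta=\pi/(d+1)$ and $\epsilon(r)=r+\eta/r$,
\[
\E\Delta=\beta\eta^2\bigl(\tfrac{d-1}2+O(\epsilon(r))\bigr),\quad\E\Delta^2=2\beta\eta^2r\bigl(1+O(\epsilon(r))\bigr),\quad\E|\Delta|^3\le C\eta^3r .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i): On $K^c$, both points lie in the hemisphere centered at $\xi$. The step multiplies their polar angle $\theta$ by $1-\eta$. The singular values of this map are $1-\eta$ and $\sin((1-\eta)\theta)/\sin\theta$. They lie in $[1-\eta,1]$, and they are at most $1-c\eta$ for $\theta\le\pi/3$. The hemisphere and its image are convex, which gives the first claim. The second follows because the event $\{\dist(x,\xi)\le\pi/4\}\subset K^c$ has a fixed positive probability.

(ii): Let $a$ and $b$ be the logarithms of the sample at $x$ and $y$. Put $\ell(s)=\dist(\exp_x(sa),\exp_y(sb))$ and $q=\ell^2$, so that $r'=\ell(\eta)$. The squared distance is smooth near the diagonal, so $q$ has bounded derivatives on $[0,\eta]$. Viewing $a,b$ as vectors in $\R^{d+1}$, we have $q''(0)=2|b-a|^2+O(r)$.

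Write $y=x\cos r+e\sin r$ and $\xi=x\cos\theta+\nu\sin\theta$ with unit vectors $e,\nu\perp x$, and let $\nu_1=\langle\nu,e\rangle$. Then
\begin{align}\label{eq:K}
K=\{0<\cot\theta<-\nu_1\tan r\}.
\end{align}
On $K$, we thus have $a=\frac\pi2\nu+O(r)$ and $b=-\frac\pi2\nu+O(r)$. Consequently,
\begin{align}\label{eq:onK}
\ell'(0)=\pi|\nu_1|+O(r),\qquad q''(0)=2\pi^2+O(r).
\end{align}
Since $\nu_1<0$, the point $x$ starts moving away from $y$. By symmetry, $y$ starts moving away from $x$. So $q'(0)\ge0$, and (ii) follows from Taylor's formula.

(iii): Now $\ell\ge r/2$ on $[0,\eta]$. We use the identities $\ell\ell''=q''/2-\ell'^2$ and $\ell\ell'''=q'''/2-3\ell'\ell''$. On $K^c$, the function $q$ is smooth in $(s,x,y,\xi)$ and vanishes to second order at $x=y$. Hence, $q'$ and $q''$ are $O(r^2)$, and $\ell''=O(r)$. On $K$, we get $\ell''=O(1/r)$, $\ell'''=O(1/r^2)$ and, by \eqref{eq:onK},
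\[
\ell''(0)=\pi^2(1-\nu_1^2)/r+O(1).
\]
By \eqref{eq:K}, the conditional law of $\nu$ given $K$ has a density proportional to $|\nu_1|(1+O(r))$ on $\{\nu_1<0\}\subset\IS^{d-1}$. Under the uniform law on $\IS^{d-1}$, one has $\E|\nu_1|^3/\E|\nu_1|=2/(d+1)$. Therefore, $\E[\nu_1^2\mid K]=2/(d+1)+O(r)$. Finally, $\E\ell'(0)=0$, because $\ell'(0)$ is linear in $(a,b)$ and $\E a=\E b=0$. Taylor's formula now gives
\begin{align*}
\E\Delta&=\frac r\pi\Bigl(\frac{\eta^2\pi^2}{2r}\,\frac{d-1}{d+1}+O(\eta^2+\eta^3/r^2)\Bigr)+O(\eta^2r),\\
\E\Delta^2&=\frac r\pi\,\eta^2\Bigl(\frac{2\pi^2}{d+1}+O(\epsilon(r))\Bigr)+O(\eta^2r^2).
\end{align*}
The third moment is at most $(r/\pi)(\pi\eta)^3+(\eta r)^3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:RP}}
Let $P(r)$ be the probability that the chain started at $r$ reaches $[R,\infty)$. We take $R=1/\Lambda$ for a large constant $\Lambda\ge\max(2\pi,1/r_*)$, and then choose $\eta_0$ small in terms of $\Lambda$.

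\emph{Step 1: distances above $\Lambda\eta$.} Define
\[
\phi_\pm(r)=\int_{\Lambda\eta/2}^rs^{-(d-1)/2}e^{\pm\Lambda(s-\eta/s)}\,ds,\quad\text{so that}\quad r\phi_\pm''+\tfrac{d-1}2\phi_\pm'=\pm\Lambda\epsilon(r)\phi_\pm' .
\]
Let $r\in I=(\Lambda\eta,R)$. On $[r/2,2r]$, we have $|\phi_\pm''|\le C\phi_\pm'(r)/r$ and $|\phi_\pm'''|\le C\phi'_\pm(r)/r^2$, with $C$ independent of $\Lambda$. By Lemma~\ref{lem:step}(iii),
\[
\E\phi_\pm(r')-\phi_\pm(r)=\beta\eta^2\epsilon(r)\phi'_\pm(r)\bigl(\pm\Lambda+O(1)\bigr).
\]
Fix $\Lambda$ larger than twice the constant in the error term. Until the chain leaves $I$, the process $\phi_-(r_n)$ is a non-negative supermartingale and $\phi_+(r_n)$ is a bounded submartingale. The drift of the latter is bounded away from zero for fixed $\eta$, so the exit time is finite. By optional stopping, the probability $Q(r)$ of leaving $I$ at the upper end satisfies
\[
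\frac{\phi_+(r)-\phi_+(\Lambda\eta)}{\phi_+(2R)}\le Q(r)\le\frac{\phi_-(r)}{\phi_-(R)} .
\]
The exponential factors in $\phi_\pm$ are bounded above and below on $[\Lambda\eta/2,2R]$. Integrating $s^{-(d-1)/2}$, we obtain
\begin{align}\label{eq:Q}
Q(r)\le Cp_d(r)\ \text{ for }r\in I,\qquad Q(r)\ge cp_d(r)\ \text{ for }r\in[2\Lambda\eta,R).
\end{align}

\emph{Step 2: the upper bound.} Let $\bar\E$ refer to the chain in which every step is conditioned on $K^c$. For an initial value $r\le\Lambda\eta$, Lemma~\ref{lem:step}(i) gives $\sum_n\bar\E r_n\le\Lambda/c$. By Jensen's inequality, the probability that no crossing ever occurs is
\[
\bar\E\prod_{n\ge0}(1-r_n/\pi)\ge\exp\Bigl(-\sum_n\bar\E r_n\Bigr)\ge e^{-\Lambda/c}=:c_1 .
\]
The chain can only leave $[0,\Lambda\eta]$ by a crossing, and it then lands in $(\Lambda\eta,(\Lambda+\pi)\eta]$. By \eqref{eq:Q}, the number $m=\sup_{r\le\Lambda\eta}P(r)$ thus satisfies $m\le(1-c_1)(Cp_d(\eta)+m)$. Hence, $m\le Cp_d(\eta)$. Since $P\le Q+m$ on $I$ and $p_d$ is non-decreasing, the upper bound follows.

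\emph{Step 3: the lower bound.} By \eqref{eq:Q}, it remains to show that the chain started at $\delta\in[\eta,2\Lambda\eta]$ reaches $[2\Lambda\eta,\infty)$ with probability at least $c$. Consider the first $N=\lfloor1/\eta\rfloor$ steps, up to the time at which this happens. We have $(1-\eta)^N\ge1/4$. By Lemma~\ref{lem:step}(i) and (ii), $r_n^2\ge(1+k)\eta^2/16$ after $k$ crossings. In particular, each step is a crossing with conditional probability at least $\eta/(4\pi)$, and $\lceil64\Lambda^2\rceil$ crossings suffice. The probability in question is therefore at least
\[
\P\bigl(\mathrm{Bin}(N,\eta/(4\pi))\ge\lceil64\Lambda^2\rceil\bigr),
\]
which has a positive Poisson limit as $\eta\to0$. \qed

\section{Examples}\label{sec:exa}

\subsection{Averaging subspaces}
For $n\ge3$ and $0<r<n$, the real Grassmann manifold $G(r,n)$ has fundamental group of order two. By Theorem~\ref{thm:sym}, the RSMF for the Fr\'echet mean has no strong solution on it. If $r(n-r)$ is even, then the Euler characteristic is non-zero, and Theorem~\ref{thm:top} shows that no other metric restores strong existence. The corresponding oriented and complex Grassmannians are simply connected, so they carry a unique strong solution. The same holds for round spheres. For $\IS^d$ with $d\ge2$, this property is destroyed by arbitrarily small changes of the metric.

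\subsection{Averaging rotations}
With bi-invariant metrics, the RSMF has a unique strong solution on $\mathrm{SU}(n)$, and none on $\mathrm{SO}(n)$ for $n\ge3$. Up to scaling, $\mathrm{SO}(3)$ is $\RP^3$, the logarithmic case of Theorem~\ref{thm:RP}. For $n\ge2$, there is a strong solution on $\mathrm{SU}(n)\times\IS^1$ but none on $\mathrm U(n)$, although these manifolds are diffeomorphic and locally isometric. Indeed, in a product with one circle factor, that circle generates the fundamental group, whereas the center of $\mathrm U(n)$ represents $n$ times a generator.

\subsection{Surfaces and flat tori}
By Theorem~\ref{thm:top}, a closed surface with a strong solution must be a sphere or a torus. A flat torus $\R^d/\Gamma$ has a strong solution if and only if the lattice $\Gamma$ has an orthogonal basis.

\subsection{Networks with normalized weights}
Theorem~\ref{thm:crit} also applies to ReLU networks with normalized weights, a motivating example in \cite{GKR}. Fix non-zero outer weights $c_j$, let $M=(\IS^k)^m$ with $k\ge2$, and set
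\[
\tilde f(x,(a,y))=\tfrac12\bigl(\mathfrak N^x(a)-y\bigr)^2,\qquad\mathfrak N^x(a)=\sum_{j=1}^mc_j\max(\langle x_j,a\rangle,0).
\]
Let the data have a continuous positive density on $\IS^k\times(-1,1)$. Suppose that $x_1\ne\pm x_j$ for all $j\ne1$. Choose $a\perp x_1$ that is not orthogonal to any other $x_j$, and $y\ne\mathfrak N^x(a)$. Then $(x,(a,y))$ is a kink with normal parallel to $(a,0,\dots,0)$. Two nearby choices of $a$ show that $x$ is oblique. Hence, the RSMF started at $x$ has no strong solution.

\end{document}
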